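# Strongly Polynomial Algorithms for Submodular Flows over Time

Claude

*Autonomous unpublished manuscript*

**Abstract** L. R. Ford and D. R. Fulkerson reduced the maximum flow problem with transit times and a deadline to one minimum-cost flow problem, and B. Hoppe and É. Tardos solved the quickest transshipment problem. We carry this theory over to submodular flows. Time is discrete, and at every time the boundary of the flow must lie in a fixed base polyhedron containing the origin. We construct an explicit maximum flow over time in strongly polynomial time, using a lexicographic selection rule, and we show that earliest arrival flows exist. For integer data we find the least horizon of a transshipment in strongly polynomial time (allowing rounding), together with a short description of an integral solution. Any single flow value is computed from this description in strongly polynomial time. Among compact convex constraints that contain the origin and conserve total flow, base polyhedra are the only ones for which Ford and Fulkerson's formula always holds.

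## 1. Introduction

L. R. Ford and D. R. Fulkerson [7] considered networks whose arcs have transit times $\tau$. They showed that the largest amount which can be sent from the sources to the sinks in $T$ time steps is

$$\max_\varphi\Big\{T|\varphi|-\sum_a\tau(a)\varphi(a)\Big\},\tag{1.1}$$

where $\varphi$ ranges over the static flows and $|\varphi|$ is the flow value. D. Gale [10] proved that one flow can be optimal for all deadlines at once. B. Hoppe and É. Tardos [13] showed how to meet prescribed supplies and demands in the least time by an integral flow. See [24] for a survey.

The submodular flows of J. Edmonds and R. Giles [6] replace flow conservation by the condition that the boundary lie in a base polyhedron $B$. This covers polymatroidal networks [18] and networks of linking systems [11, 23]. The main obstacle to extending flow algorithms is that exchanges in $B$ which are feasible separately need not be feasible together. W. Cui and S. Fujishige [3] met this obstacle in the minimum-mean cycle method. They overcame it by letting every vertex choose its first admissible successor in one common order.

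Transit times make the obstacle more serious. The exchanges on one path now occur at different times, and every intermediate state must be feasible. Ford and Fulkerson could repeat an arbitrary path decomposition over time, because every subfamily of the paths is again a flow. A submodular flow may have no such decomposition (see Section 6). Static algorithms can be run on the time-expanded network, but its size is proportional to $T$.

In the present paper we assume that transit times are nonnegative integers and that $0\in B$, so that the network can be idle. We prove the following.

1. Formula (1.1) holds for submodular flows, earliest arrival flows exist, and the feasible demand vectors form a base polyhedron (Corollary 3.1).
2. Formula (1.1) fails, in some network, for every other compact convex constraint that contains the origin and conserves total flow (Theorem 3.3).
3. An explicit maximum flow over time can be found in strongly polynomial time. With $n$ vertices and $m$ arcs, the flow on each arc changes $O(m+n^2)$ times (Theorem 4.1).
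4. For integer data, the least horizon of a transshipment and a description of an integral solution can be found in strongly polynomial time. The flow on any given arc at any given time is then computed in strongly polynomial time (Theorem 5.1).

As an application we determine the exact finite-horizon capacity of linear deterministic relay networks with cycles and delays (Theorem 6.1). The output in item 4 is weaker than that of [13] for ordinary networks. We can list the whole schedule in polynomial time when the capacities at the terminals are polynomially bounded, and we leave open whether this is always possible.

We know of no earlier algorithm for these problems on general submodular flows whose running time is polynomial in $\log T$. The closest work is the following. Layered networks of linking systems, with all layers given explicitly, are treated in [1, 11]. The limiting rate of a relay network as $T\to\infty$ is found in [2]. Ranks of repeated linking systems are studied in [15, 21], and weighted matching and matroid intersection problems are unfolded into unweighted ones in [5, 16]. A different extension of (1.1), to abstract path systems, is given in [17].

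Several of our tools have earlier sources. Section 3 extends the constructions of E. Minieka [20] and W. L. Wilkinson [25]. The selection rule in Section 4 is modeled on that of [3], which goes back to [18, 22]. Here the common order is taken from an optimal potential, so that the rule also enforces deadlines. Lemma 5.1 is an abstract form of the terminal splitting of [13].

## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ vertices and $m$ arcs. An arc $a$ has tail $\partial^+a$, head $\partial^-a$, finite capacity $c(a)\ge0$ and integer transit time $\tau(a)\ge0$. The set $V$ is partitioned into the set $U$ of *inner vertices* and the set $K$ of $k$ *terminals*. The terminals are divided into *sources* $K^+$, which no arc enters, and *sinks* $K^-$, which no arc leaves. We write $\chi_X$ for the characteristic vector of $X$, and $b(X)=\sum_{v\in X}b(v)$.

Let $f:2^U\to\mathbf R$ be a nonnegative submodular function with $f(\emptyset)=f(U)=0$. Its base polyhedron

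$$B=\{b\in\mathbf R^U\mid b(X)\le f(X)\ (X\subseteq U),\ b(U)=0\}\tag{2.1}$$

contains $0$. Ordinary flows correspond to $f=0$. An algorithm is *strongly polynomial* if it uses a number of arithmetic operations, comparisons and evaluations of $f$ polynomial in $n$ and $m$, on numbers of polynomial size. In Section 5, rounding to an integer counts as an arithmetic operation.

We recall some standard facts [9]. A set $X$ is *tight* for $b\in B$ if $b(X)=f(X)$. Tight sets are closed under union and intersection. For distinct $u,v\in U$, the *exchange capacity*

$$\tilde c(b,u,v)=\max\{\delta\mid b+\delta(\chi_v-\chi_u)\in B\}\tag{2.2}$$

is the minimum of $f(X)-b(X)$ over the sets $X$ with $v\in X$, $u\notin X$. For a *potential* $p:V\to\mathbf R$ put

$$h(p)=\max_{b\in B}\sum_{v\in U}p(v)b(v),\qquad U_\theta(p)=\{v\in U\mid p(v)>\theta\}.\tag{2.3}$$

A base attains $h(p)$ if and only if all the sets $U_\theta(p)$ are tight for it. If $p$ is integral, then $h(p)=\sum_{\theta\in\mathbf Z}f(U_\theta(p))$.

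**Lemma 2.1** (cf. [9]). Let $\emptyset=X_0\subseteq\dots\subseteq X_l=U$, and let $X_{i-1}$ and $X_i$ be tight for $b_i\in B$ $(i=1,\dots,l)$. Then the vector that agrees with $b_i$ on $X_i\setminus X_{i-1}$ for each $i$ belongs to $B$.

Proof: For $Y\subseteq U$ we have

$$b_i(Y\cap(X_i\setminus X_{i-1}))\le f(X_{i-1}\cup(Y\cap X_i))-f(X_{i-1})\le f(Y\cap X_i)-f(Y\cap X_{i-1}),$$

with equality for $Y=U$. Sum over $i$. □

A *static flow* is a function $\varphi$ on $A$ with $0\le\varphi\le c$ and $\partial\varphi|_U\in B$. Here $\partial\varphi(v)$ is the outflow minus the inflow at $v$, and $|\varphi|=-\partial\varphi(K^-)$. For $q\in\mathbf R^K$ define

$$w_q(\varphi)=-\sum_{t\in K}q(t)\partial\varphi(t)-\sum_{a\in A}\tau(a)\varphi(a),\qquad g(q)=\max_\varphi w_q(\varphi).\tag{2.4}$$

The function $g$ is convex and nonnegative. If the terminals are merged into one vertex and $q$ is absorbed into the arc costs, (2.4) becomes a minimum-cost submodular flow problem. For a potential $p$ put $\tau_p(a)=\tau(a)+p(\partial^+a)-p(\partial^-a)$ and

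$$D(p)=h(p)+\sum_{a\in A}c(a)\max\{0,-\tau_p(a)\}.\tag{2.5}$$

If $p$ extends $q$, then

$$w_q(\varphi)=\sum_{v\in U}p(v)\partial\varphi(v)-\sum_{a\in A}\tau_p(a)\varphi(a)\le D(p).$$

Equality holds if and only if

(i) $\tau_p(a)>0$ implies $\varphi(a)=0$, and $\tau_p(a)<0$ implies $\varphi(a)=c(a)$;

(ii) every $U_\theta(p)$ is tight for $\partial\varphi|_U$.

In this case we call $\varphi$ and $p$ *compatible*.

**Theorem 2.1** ([6]; see also [3, Theorems 2.1 and 4.1]). For integral $q$ there is an integral potential $p$ extending $q$ with $D(p)=g(q)$. If $c$ and $f$ are integral, then the polytope of static flows is integral.

Fix a positive integer $T$, the *horizon*, and let $Q=\{0,\dots,T\}^K$.

**Lemma 2.2.**

(1) For $q\in Q$, among the $p\in\{0,\dots,T\}^V$ that extend $q$ and satisfy $D(p)=g(q)$ there is a least one, denoted by $p_q$. If $q\le q'$, then $p_q\le p_{q'}$.

(2) $g$ is submodular on $Q$.

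(3) If $q,q'\in Q$ and $q'-q$ is a 0-1 vector, then $g$ is affine on the segment $[q,q']$.

Proof: Since $f\ge0$ and $\tau\ge0$, truncating an integral potential to $[0,T]$ does not increase $D$. Each term $f(U_\theta(p))$ and each arc term in (2.5) is submodular in $p$. Hence

$$D(p\wedge p')+D(p\vee p')\le D(p)+D(p').$$

Applying this to optimal potentials for $q$ and $q'$ gives (2). If $q\le q'$, it also shows that $p\wedge p'$ is optimal for $q$, which gives (1).

For (3), apply Theorem 2.1 to $2\tau$ and $q+q'$. We obtain a half-integral $p$ extending $\bar q=(q+q')/2$ with $D(p)=g(\bar q)$. A base attaining $h(p)$ also attains $h(\lfloor p\rfloor)$ and $h(\lceil p\rceil)$. The numbers $\tau_{\lfloor p\rfloor}(a)$ and $\tau_{\lceil p\rceil}(a)$ are integers that differ by at most one and have mean $\tau_p(a)$. Therefore

$$2g(\bar q)=D(\lfloor p\rfloor)+D(\lceil p\rceil)\ge g(q)+g(q'),$$

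and (3) follows from convexity. □

For $\Phi:A\times\mathbf Z\to\mathbf R$ we regard $\Phi(a,\theta)$ as the amount entering $a$ at time $\theta$, and define

$$\partial_\theta\Phi(v)=\sum_{\partial^+a=v}\Phi(a,\theta)-\sum_{\partial^-a=v}\Phi(a,\theta-\tau(a)).\tag{2.6}$$

We call $\Phi$ a *flow over time* with horizon $T$ if

- $0\le\Phi(a,\theta)\le c(a)$ for all $a$ and $\theta$;
- $\partial_\theta\Phi|_U\in B$ for all $\theta$;
- $\Phi(a,\theta)=0$ unless $0\le\theta<T-\tau(a)$.

The net amount received by a terminal $t$ is $d_\Phi(t)=-\sum_\theta\partial_\theta\Phi(t)$, and the *value* of $\Phi$ is $d_\Phi(K^-)$. More generally, the net amount received before the deadlines $q\in Q$ is

$$R_\Phi(q)=-\sum_{t\in K}\ \sum_{\theta<q(t)}\partial_\theta\Phi(t).\tag{2.7}$$

Storage at an inner vertex can be modeled by a loop of transit time one. Such loops do not change $g$.

## 3. Splicing Static Flows along Potentials

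We begin with an upper bound.

**Lemma 3.1.** Let $\Phi$ be a flow over time, and let $p\in\{0,\dots,T\}^V$ extend $q$. Then $R_\Phi(q)\le D(p)$, and in particular $R_\Phi(q)\le g(q)$. We have $R_\Phi(q)=D(p)$ if

(a) $U_\theta(p)$ is tight for $\partial_\theta\Phi|_U$ for every $\theta$;

(b) $\Phi(a,\theta)=c(a)$ whenever $p(\partial^+a)\le\theta<p(\partial^-a)-\tau(a)$;

(c) $\Phi(a,\theta)=0$ whenever $p(\partial^-a)-\tau(a)\le\theta<p(\partial^+a)$.

Proof: Let $S_b$ and $S_c$ be the sums of $\Phi(a,\theta)$ over the pairs $(a,\theta)$ in (b) and (c), respectively. Summing (2.6) over all $(v,\theta)$ with $\theta<p(v)$ gives

$$R_\Phi(q)=\sum_\theta\partial_\theta\Phi(U_\theta(p))+S_b-S_c.$$

The first term is at most $h(p)$, the second is at most the sum over arcs in (2.5), and $S_c\ge0$. □

The next theorem builds a flow over time in which different vertices follow different static flows at the same moment.

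**Theorem 3.1.** Let $p_0\le\dots\le p_l$ be integral potentials with $p_0\equiv0$ and $p_l\equiv T$. For $i=1,\dots,l$ let $\varphi_i$ be a static flow compatible with both $p_{i-1}$ and $p_i$. Put $\varphi_0=\varphi_{l+1}=0$. Let $i(v,\theta)$ be the least $i$ with $p_i(v)>\theta$, or $l+1$ if there is none. Then

$$\Phi(a,\theta)=\varphi_{i(\partial^+a,\theta)}(a)\tag{3.1}$$

is a flow over time, and

$$\partial_\theta\Phi(v)=\partial\varphi_{i(v,\theta)}(v)\qquad(v\in V,\ \theta\in\mathbf Z).\tag{3.2}$$

Proof: Note that $\varphi_0$ is compatible with $p_0$, and $\varphi_{l+1}$ with $p_l$. Fix $a$ and $\theta$, and put $i=i(\partial^+a,\theta)$ and $j=i(\partial^-a,\theta+\tau(a))$. We claim that $\varphi_i(a)=\varphi_j(a)$.

Suppose $i<j$. Both $p=p_i$ and $p=p_{j-1}$ satisfy $p(\partial^+a)>\theta$ and $p(\partial^-a)\le\theta+\tau(a)$, so $\tau_p(a)>0$. Hence $\varphi_i(a)=\varphi_j(a)=0$. If $j<i$, then similarly $\tau_p(a)<0$ for $p=p_j$ and $p=p_{i-1}$. Hence $\varphi_j(a)=\varphi_i(a)=c(a)$. This proves the claim, and (3.2) follows.

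If $\theta<0$, then $i=0$, and if $\theta+\tau(a)\ge T$, then $j=l+1$. In both cases $\Phi(a,\theta)=0$.

Finally, fix $\theta$ and put $X_i=U_\theta(p_i)$, $X_{-1}=\emptyset$, $X_{l+1}=U$. These sets increase with $i$, and $X_{i-1}$, $X_i$ are tight for $\partial\varphi_i|_U$. By (3.2), $\partial_\theta\Phi$ agrees with $\partial\varphi_i$ on $X_i\setminus X_{i-1}$. Lemma 2.1 gives $\partial_\theta\Phi|_U\in B$. □

**Theorem 3.2.** For every chain in $Q$ there is a flow over time $\Phi$ such that $R_\Phi(q)=g(q)$ for all $q$ in the chain. If $c$ and $f$ are integral, then $\Phi$ can be chosen integral.

Proof: By Lemma 2.2(3), we can extend the chain to $0\equiv q_0\le\dots\le q_{l-1}\equiv T$ with $g$ affine on each $[q_{i-1},q_i]$. Let $\varphi_i$ be optimal for the midpoint of this segment, and integral if the data are. The affine function $q\mapsto w_q(\varphi_i)$ is at most $g$ and equals $g$ at the midpoint. Hence $\varphi_i$ is optimal at both ends.

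Put $p_i=p_{q_i}$ for $i<l$, $p_l\equiv T$ and $\varphi_l=0$. Since $D$ vanishes on constant potentials, we have $p_0\equiv0$ and $g(q_{l-1})=0$. By Lemma 2.2(1), Theorem 3.1 applies. From (3.2) we get

$$R_\Phi(q_i)-R_\Phi(q_{i-1})=w_{q_i}(\varphi_i)-w_{q_{i-1}}(\varphi_i)=g(q_i)-g(q_{i-1}).$$

Also $R_\Phi(q_0)=g(q_0)=0$, which completes the proof. □

**Corollary 3.1.**

(1) The maximum value of a flow over time is given by (1.1).

(2) Some flow over time maximizes the amount reaching the sinks before time $j$, simultaneously for $j=1,\dots,T$.

(3) A vector $d\in\mathbf R^K$ equals $d_\Phi$ for some flow over time $\Phi$ if and only if

$$d(K)=0,\qquad d(Y)\le g(T\chi_Y)\quad(Y\subseteq K).\tag{3.3}$$

Proof: For (1) and (2), apply Lemma 3.1 and Theorem 3.2 to the chain $j\chi_{K^-}$ $(j=1,\dots,T)$. Since $d_\Phi(Y)=R_\Phi(T\chi_Y)$, condition (3.3) is necessary. By Lemma 2.2(2) it defines a bounded base polyhedron. Each extreme point is determined by a maximal chain of tight sets, so it is realized by Theorem 3.2. The flows over time form a convex set, and (3) follows. □

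Submodularity is also necessary for the formula.

**Theorem 3.3.** Let $B'$ be a compact convex subset of $\{b\in\mathbf R^U\mid b(U)=0\}$ containing $0$. Define static flows and flows over time with $B'$ in place of $B$. If (1.1) gives the maximum value for every horizon and every network with inner vertex set $U$, then $B'$ is a base polyhedron.

Proof: Let $h'$ be the support function of $B'$, and put

$$f'(X)=\max\{b(X)\mid b\in B',\ b\ge0\text{ on }X,\ b\le0\text{ on }U\setminus X\}.$$

Given $p\in\{0,\dots,T\}^U$, take one source $s$ and one sink $t$. For each $v\in U$ take arcs $(s,v)$ and $(v,t)$ with large capacities and with transit times $p(v)$ and $T-p(v)$. The objective in (1.1) equals $\sum_{v\in U}p(v)\partial\varphi(v)$, so its maximum is $h'(p)$.

At time $\theta$, a vertex $v$ can receive flow only if $\theta\ge p(v)$, and can send flow only if $\theta<p(v)$. Different times do not interact. The hypothesis therefore gives

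$$h'(p)=\sum_{\theta=0}^{T-1}f'(U_\theta(p)).\tag{3.4}$$

In particular,

$$f'(X\cup Y)+f'(X\cap Y)=h'(\chi_X+\chi_Y)\le h'(\chi_X)+h'(\chi_Y)=f'(X)+f'(Y).$$

Thus $f'$ is submodular. By (3.4), its base polyhedron and $B'$ have the same support function on nonnegative integer vectors. Both support functions are continuous, positively homogeneous and invariant under adding a constant vector. Hence they agree everywhere. □

## 4. An Algorithm for Maximum Flows over Time with Lexicographic Selection

The proof of Corollary 3.1(1) produces an earliest arrival flow. Such a flow may change exponentially many times even when $f=0$ (see [24, 26]). We now construct a maximum flow over time from a single static flow, which we switch on and switch off by two separate runs of one procedure.

Put $M=n+1$. Solve (2.4) with transit times $M\tau+1$ and $q=MT\chi_{K^-}$. Let $\varphi$ be an optimal static flow, integral if $c$ and $f$ are, and put $b^*=\partial\varphi|_U$. Let $P\in\{0,\dots,MT\}^V$ be an optimal potential for this problem. Choose $\rho\in\{0,\dots,M-1\}$ such that no $P(v)+\rho+1$ is divisible by $M$, and put $p=\lfloor(P+\rho)/M\rfloor$. Then $p$ extends $T\chi_{K^-}$, and condition (i) for $P$ gives

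$$\varphi(a)>0\ \Rightarrow\ P(\partial^-a)>P(\partial^+a)\ \text{ and }\ p(\partial^-a)\ge p(\partial^+a)+\tau(a),\tag{4.1}$$

$$\varphi(a)<c(a)\ \Rightarrow\ p(\partial^-a)\le p(\partial^+a)+\tau(a).\tag{4.2}$$

The choice of $\rho$ is used in (4.2). Every upper level set of $p$ is one of $P$. Hence $\varphi$ and $p$ are compatible for the original transit times.

Fix a linear order of $U$ in which $P$ is nonincreasing. For $b\in B$, call $u$ *high* if $b(u)>b^*(u)$ and *low* if $b(u)<b^*(u)$. Our selection rule is the following.

(\*) For a high vertex $u$, select the first low vertex $v$ with $\tilde c(b,u,v)>0$, and denote it by $s_b(u)$.

A *push* of $\delta$ from $u$ replaces $b$ by $b+\delta(\chi_v-\chi_u)$, where $v=s_b(u)$ and

$$0<\delta\le\min\{\tilde c(b,u,v),\ b(u)-b^*(u),\ b^*(v)-b(v)\}.$$

A push keeps $b$ in $B$ and creates no new high or low vertex.

**Lemma 4.1.** For every high vertex $u$, the vertex $s_b(u)$ exists and $P(s_b(u))\ge P(u)$.

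Proof: The set $X=\{v\in U\mid P(v)\ge P(u)\}$ is tight for $b^*$. Let $Y$ be the largest set that is tight for $b$ and does not contain $u$. Then

$$b(X\cup Y)+b^*(X\cap Y)\le f(X)+f(Y)=b^*(X)+b(Y),$$

so $b(X\setminus Y)\le b^*(X\setminus Y)$. Since $X\setminus Y$ contains the high vertex $u$, it also contains a low vertex $v$. As $v\notin Y$, we have $\tilde c(b,u,v)>0$. Hence $P(s_b(u))\ge P(v)\ge P(u)$. □

The next lemma is the counterpart of [3, Lemma 4.2].

**Lemma 4.2.** Let a push change $b$ to $b'$, and let $w$ be high for $b'$. Then $s_{b'}(w)$ does not precede $s_b(w)$.

Proof: Let the push go from $u$ to $v$. In this proof, "tight" refers to $b$. Every tight set containing $v$ contains $u$. Let $z$ be a low vertex preceding $s_b(w)$. There is a tight set $Y$ with $z\in Y$ and $w\notin Y$.

If $z$ precedes $v$, there is a tight set $Y'$ with $z\in Y'$ and $u\notin Y'$. Then $Y\cap Y'$ is tight and contains neither $u$ nor $v$. Otherwise $v$ precedes $s_b(w)$, and there is a tight set $Y'$ with $v\in Y'$ and $w\notin Y'$. Then $Y\cup Y'$ is tight and contains both $u$ and $v$.

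In either case we have a set that stays tight for $b'$ and contains $z$ but not $w$. Thus $\tilde c(b',w,z)=0$. □

The following procedure switches $\varphi$ on. A *packet* $(u,\theta,\delta)$ with $\delta>0$ represents a lasting increase of the flow rate by $\delta$ that reaches $u$ at time $\theta$.

**(SA)** Begin with $b=0$, $r=\varphi$, $\Phi^+=0$, and a packet $(s,0,\partial\varphi(s))$ for each source $s$ with $\partial\varphi(s)>0$. While a packet remains, take one, $(u,\theta,\delta)$, with least $\theta$, and perform the first applicable step.

1. If $u$ is a sink, delete the packet.
2. If an arc $a$ leaving $u$ has $r(a)>0$, put $\delta'=\min\{\delta,r(a)\}$. Subtract $\delta'$ from $r(a)$, and add $\delta'$ to $\Phi^+(a,\theta')$ for all $\theta'\ge\theta$. Move the amount $\delta'$ to vertex $\partial^-a$ and time $\theta+\tau(a)$.
3. Put $v=s_b(u)$ and $\delta'=\min\{\delta,\tilde c(b,u,v),b^*(v)-b(v)\}$. Push $\delta'$ from $u$, and move the amount $\delta'$ to vertex $v$ and time $\theta$.

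If $\delta'<\delta$, the packet *splits*, and $(u,\theta,\delta-\delta')$ stays behind. The function $\Phi^+$ is stored as the list of its jumps.

**Lemma 4.3.** Put $\nu=n+m+n^2$. Procedure (SA) ends after at most $2n\nu$ moves, at most $\nu$ of which use any one arc. The output $\Phi^+$ is nondecreasing in $\theta$, satisfies $\partial_\theta\Phi^+|_U\in B$ for all $\theta$, and

$$\Phi^+(a,\theta)=0\quad(\theta<0),\qquad\Phi^+(a,\theta)=\varphi(a)\quad(\theta\ge p(\partial^+a)).\tag{4.3}$$

Proof: Let $e(v)$ be the total amount in the packets at $v$. Every step preserves

$$e(v)=b(v)-b^*(v)+\partial r(v)\quad(v\in U),\qquad e(s)=\partial r(s)\quad(s\in K^+).\tag{4.4}$$

In Step 3 we have $\partial r(u)\le0$. Hence $u\in U$ and $b(u)-b^*(u)\ge\delta$, so the push is well defined.

A split in Step 2 exhausts an arc. A split in Step 3 changes $s_b(u)$, which by Lemma 4.2 only moves forward in the order. There are thus at most $m+n^2$ splits, and at most $\nu$ packets in all.

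Follow a packet, together with its ancestors, from its source. By (4.1) and Lemma 4.1, $P$ never decreases, and it increases in Step 2. A vertex that was once low is never high, so two pushes cannot be consecutive. The packet therefore makes at most $2n$ moves and uses no arc twice. This proves the bounds. The same two facts show by induction that every packet $(u,\theta,\delta)$ satisfies

$$0\le\theta\le p(u).\tag{4.5}$$

Packets are treated in order of time. Once all packets of time at most $\theta$ have been treated, everything that reached an inner vertex by time $\theta$ has left it. Hence $\partial_\theta\Phi^+|_U$ equals the vector $b$ at that moment, and it lies in $B$.

In view of (4.5), it remains to show that $r=0$ at the end. By (4.4) we then have $\partial r|_U=b^*-b$ and $\partial r(K^+)=0$, so $\partial r(K^-)=0$. Suppose $r(a)>0$, and let $X=\{v\in V\mid P(v)>P(\partial^+a)\}$. By (4.1), $a$ enters $X$ and no arc with positive $r$ leaves $X$. Thus $\partial r(X)<0$. On the other hand, $X\cap K=K^-$ and $X\cap U$ is tight for $b^*$. Thus $\partial r(X)=f(X\cap U)-b(X\cap U)\ge0$, a contradiction. □

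To switch $\varphi$ off, reverse all arcs, interchange sources and sinks, and replace $B$, $P$, $p$ by $-B$, $MT-P$, $T-p$. Here $-B$ is the base polyhedron of $X\mapsto f(U\setminus X)$, and all the properties used above are preserved. Let $\Psi$ be the output of (SA) on this network, and put $\Phi^-(a,\theta)=\Psi(\bar a,T-1-\theta-\tau(a))$, where $\bar a$ is the reversed arc. Then $0\le\Phi^-\le\varphi$, $\partial_\theta\Phi^-|_U\in B$ for all $\theta$, and

$$\Phi^-(a,\theta)=\varphi(a)\quad(\theta+\tau(a)<p(\partial^-a)),\qquad\Phi^-(a,\theta)=0\quad(\theta+\tau(a)\ge T).\tag{4.6}$$

The two processes may overlap in time. We show that a tight set always separates them.

**Theorem 4.1.** The function $\Phi=\Phi^++\Phi^--\varphi$ is a maximum flow over time. It is found in strongly polynomial time, by solving one static problem and computing $O(n(m+n^2))$ exchange capacities. On each arc it changes $O(m+n^2)$ times, and it is integral if $c$ and $f$ are.

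Proof: By (4.1), (4.3) and (4.6), at least one of $\Phi^+(a,\theta)$ and $\Phi^-(a,\theta)$ equals $\varphi(a)$. Hence $\Phi=\min\{\Phi^+,\Phi^-\}$, and $\Phi$ respects the capacities and the horizon. The same relations give

$$\partial_\theta\Phi^+(v)=\partial\varphi(v)\quad(\theta\ge p(v)),\qquad\partial_\theta\Phi^-(v)=\partial\varphi(v)\quad(\theta<p(v)).$$

Put $X=U_\theta(p)$, which is tight for $b^*$. The base $\partial_\theta\Phi^-|_U$ agrees with $b^*$ on $X$, and the base $\partial_\theta\Phi^+|_U$ agrees with $b^*$ on $U\setminus X$. So $X$ is tight for both. Moreover, $\partial_\theta\Phi$ equals $\partial_\theta\Phi^+$ on $X$ and $\partial_\theta\Phi^-$ on $U\setminus X$. By Lemma 2.1, $\partial_\theta\Phi|_U\in B$, and $X$ is tight for it.

Thus $\Phi$ is a flow over time satisfying (a) of Lemma 3.1. In case (b) we have $\Phi(a,\theta)=\varphi(a)=c(a)$, and in case (c) we have $\varphi(a)=0$. Hence $\Phi$ has value $D(p)$ and is maximum.

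The static problem is solvable in strongly polynomial time [4, 8], and an exchange capacity is one submodular function minimization [14]. By Lemma 4.2, each $s_b(u)$ can be maintained by a single forward scan of the order. The remaining assertions follow from Lemma 4.3 and the form of the steps. □

## 5. Analysis of the Quickest Transshipment Problem

In this section $c$ and $f$ are integral. Given $d\in\mathbf Z^K$, we seek the least horizon admitting a flow over time with $d_\Phi=d$, and an integral such flow. Convex combinations destroy integrality. We therefore choose a chain for which Theorem 3.2 yields $d$ itself.

Let $C\ge1$ be an integer that bounds the total capacity of the arcs at each terminal. Turn every terminal $t$ into an inner vertex with ordinary flow conservation. Attach to it $C$ new terminals $(t,1),\dots,(t,C)$ of the same kind, by arcs of capacity one and transit time zero. Let $\tilde g$ be the function (2.4) of this *extended network*. Put $L=CT$, and for $z\in\{0,\dots,L\}^K$ define

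$$q_z(t,j)=\min\{T,\max\{0,z(t)-(j-1)T\}\},\qquad\Gamma(z)=\tilde g(q_z).\tag{5.1}$$

As $z(t)$ grows, the deadlines of the copies of $t$ rise from $0$ to $T$, one copy after another. For computation we merge copies with equal deadlines, so that at most three copies of each terminal are present. This changes neither $\Gamma(z)$ nor the optimal potentials on $V$.

The function $\Gamma$ is integral, and $\Gamma(L\chi_Y)=g(T\chi_Y)$. It is submodular by Lemma 2.2(2), since $z\mapsto q_z$ preserves $\wedge$ and $\vee$. Because the new arcs have capacity one,

$$\Gamma(z+\chi_t)-\Gamma(z)\in\begin{cases}\{-1,0\}&(t\in K^+),\\ \{0,1\}&(t\in K^-).\end{cases}\tag{5.2}$$

For $Y\subseteq K$, let $z^Y$ be obtained from $z$ by raising the coordinates in $Y$ to $L$. The *gain* of $t$ on an increasing lattice path is the sum of the increments of $\Gamma$ over the steps in direction $t$.

**Lemma 5.1.** Let $\emptyset\ne W\subseteq K$ and $d\in\mathbf Z^W$. Suppose that

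$$d(Y)\le\Gamma(z^Y)-\Gamma(z)\quad(Y\subseteq W),\quad\text{with equality for }Y=W.\tag{5.3}$$

Then there is an increasing lattice path from $z$ to $z^W$, made of at most $2|W|-1$ axis-parallel segments, on which each $t\in W$ gains $d(t)$.

Proof: We use induction on $|W|$, the case $|W|=1$ being clear. Choose $t\in W$. For $0\le j\le L-z(t)$ put $z_j=z+j\chi_t$ and

$$\sigma(j)=\min\{\Gamma(z_j^Y)-\Gamma(z_j)-d(Y)\mid\emptyset\ne Y\subseteq W\setminus\{t\}\}.\tag{5.4}$$

By submodularity and (5.2), $\sigma(j+1)-\sigma(j)\in\{-1,0\}$. We have $\sigma(0)\ge0$. For the last $j$, the choice $Y=W\setminus\{t\}$ gives $\sigma(j)\le d(t)-\Gamma(z^{\{t\}})+\Gamma(z)\le0$. So the first $j$ with $\sigma(j)\le0$ has $\sigma(j)=0$. Let $Y$ attain the minimum for this $j$.

Move from $z$ to $z_j$, and subtract $\Gamma(z_j)-\Gamma(z)$ from $d(t)$. Then (5.3) holds at $z_j$: for sets containing $t$ the slack is unchanged, and for the others we use $\sigma(j)=0$. Equality holds for $Y$. Consequently, (5.3) holds with $(z_j,Y)$ in place of $(z,W)$, and also with $(z_j^Y,W\setminus Y)$. By induction, the number of segments is at most $1+(2|Y|-1)+(2|W\setminus Y|-1)$. □

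Binary search would already give a polynomial algorithm. For a strongly polynomial one we use N. Megiddo's parametric search [19]. Call an algorithm *linear in* $\xi$ if numbers depending on $\xi$ are only added, subtracted, compared, and multiplied by numbers not depending on $\xi$.

Suppose such an algorithm decides, in strongly polynomial time, a property of the integers $\xi$ in a given interval, and that the property persists as $\xi$ increases. Then the least $\xi^*$ having the property can be found in strongly polynomial time. Indeed, run the algorithm on the unknown $\xi^*$. Each comparison asks for the position of $\xi^*$ relative to a known number $\xi_0$, and is answered by testing $\lfloor\xi_0\rfloor$ and $\lceil\xi_0\rceil-1$. The integers giving the same answers form an interval on which the property holds, and $\xi^*$ is its left end.

**Lemma 5.2.** Suppose that $\xi$ occurs affinely either in the capacities only or in $q$ only. Then $g(q)$, an optimal static flow and, for $q\in Q$, the potential $p_q$ can be computed by a strongly polynomial algorithm linear in $\xi$.

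Proof: Let $\gamma$ be the vector of arc costs after the terminals are merged. A flow is optimal if and only if its auxiliary network has no negative cycle [3, Theorem 2.1]. So optimality depends only on the signs of $\gamma\cdot x$ for $x\in\{0,\pm1\}^A$. The method of A. Frank and É. Tardos [8] replaces $\gamma$ by an integer vector, of size polynomial in $m$, with the same signs. We check that it can be run linearly.

Let $\mu=\|\gamma\|_\infty>0$, $\varepsilon=1/(4m)$ and $\Lambda=2^{m^2}\varepsilon^{-m}$. By binary search, comparing each $\gamma(a)$ with rational multiples of $\mu$, find a rational $y$ with $\|y-\gamma/\mu\|_\infty\le\varepsilon/\Lambda$. Simultaneous approximation of $y$, as in [8], gives an integer $1\le\kappa\le\Lambda$ and an integer vector $\omega$ with $\|\kappa y-\omega\|_\infty\le\varepsilon$.

The vector $\gamma'=\kappa\gamma-\mu\omega$ has norm at most $\mu/(2m)$. It vanishes wherever $\gamma(a)\in\{0,\pm\mu\}$, so its support is smaller than that of $\gamma$. The sign of $\gamma\cdot x$ is that of $\omega\cdot x$ if this is nonzero, and that of $\gamma'\cdot x$ otherwise. Repeat with $\gamma'$, and combine the at most $m$ vectors $\omega$ with weights that are decreasing powers of $2m\Lambda$.

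Now apply the cost scaling algorithm of W. H. Cunningham and A. Frank [4], starting from the zero flow. Its number of steps and exchange capacity computations is polynomial in $n$, $m$ and the size of the costs. It only adds, subtracts and compares flow values and capacities. The exchange capacities are computed by S. Iwata's strongly polynomial algorithm [14], which minimizes a submodular function using only these three operations. In each product in $w_q(\varphi)$, at most one factor depends on $\xi$.

Finally, given an optimal $\varphi$, condition (ii) says that $p(u)\ge p(v)$ whenever $\tilde c(\partial\varphi|_U,u,v)>0$. Together with (i), $0\le p\le T$ and $p|_K=q$, this is a system of difference constraints. Its least solution $p_q$ is found by the Bellman–Ford method. □

**Theorem 5.1.** Let $c$, $f$ and $d$ be integral. In strongly polynomial time we can find the least horizon $T$ admitting a flow over time with $d_\Phi=d$, or decide that there is none. For this $T$ the following hold.

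(1) An integral solution $\Phi$ is determined by a lattice path with at most $2k-1$ segments. The path, and any prescribed value $\Phi(a,\theta)$, can be computed in strongly polynomial time.

(2) An integral solution that changes $O(kC)$ times on each arc can be listed with a number of operations polynomial in $n$, $m$ and $C$.

Proof: Feasibility is monotone in $T$. If some horizon is feasible, then so is

$$T_0=1+\sum_a\tau(a)c(a)+\sum_t|d(t)|.$$

Indeed, if $d(Y)>0$, then some static flow has positive net inflow to $Y$. Hence some integral static flow has net inflow at least one, and $g(T_0\chi_Y)\ge d(Y)$. By Lemma 5.2 and [14], condition (3.3) can be tested linearly in $T$. Parametric search gives the least $T$.

Condition (3.3) is (5.3) for $z=0$ and $W=K$. Take the path of Lemma 5.1. In the extended network, apply Theorem 3.2 to the chain of all $q_z$ with $z$ on the path. Each unit step in direction $t$ adds one term to (2.7), namely the amount received by one copy of $t$ at one time. Every copy and every time occur exactly once. The copies of $t$ therefore receive exactly the gain of $t$, which is $d(t)$. Restricting to $A$ gives an integral solution $\Phi$.

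To compute the path, we must find the first point of a segment with $\sigma(j)\le0$, at most $k-1$ times. Write the moving coordinate as $\alpha T+\beta$. First search over the multiples $\alpha T$. The merged copies then have deadlines $T,0$ and capacities $\alpha,C-\alpha$. Next fix $\alpha$ and search over $0\le\beta\le T$. The merged copies then have deadlines $T,\beta,0$ and fixed capacities. In both searches, Lemma 5.2 and at most $k$ calls of [14] evaluate (5.4) linearly, so parametric search applies.

To compute $\Phi(a,\theta)$ for $0\le\theta<T$, we use (3.1). We need the first point $z$ of the path with $p_{q_z}(\partial^+a)>\theta$. This property is monotone by Lemma 2.2(1), and the same two searches find the point. If there is none, then $\Phi(a,\theta)=0$. Otherwise, solve the static problem at the midpoint of the unit step ending at $z$, and return the flow on $a$. Theorem 3.2 allows any integral optimum here. A fixed deterministic algorithm therefore makes all the answers consistent. This proves (1).

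For (2), cut the path at its corners and wherever the moving coordinate is a multiple of $T$. There are $O(kC)$ pieces, and on each only one deadline moves. By convexity, Lemma 2.2(3) and (5.2), $\tilde g$ has at most one breakpoint on a piece. This breakpoint is integral and is determined by the values at the two ends. The proof of Theorem 3.2 then needs only $O(kC)$ static flows and potentials, and we compute all of them. □

The evaluation in (1) applies in the same way to the earliest arrival flow of Corollary 3.1(2). For ordinary earliest arrival flows, pointwise evaluation goes back to [12].

## 6. An Application to Linear Relay Networks

Consider the linear deterministic model of [2], with delays. There are a source $s$, a sink $t$ and some relays. Each transmitting port in a set $I$ belongs to $s$ or to a relay. Each receiving port in a set $O$ belongs to $t$ or to a relay. A matrix $H\in\mathbf F^{O\times I}$ over a finite field $\mathbf F$ is given.

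In each round a vector $x\in\mathbf F^I$ is transmitted, and $Hx$ appears at the receiving ports. The symbol at port $o$ reaches its owner $\tau_o\ge1$ rounds later. The source transmits functions of its message, and a relay transmits arbitrary functions of the symbols that have reached it. The sink must determine the message from the symbols that reach it in rounds $0,\dots,T-1$.

Let $U$ consist of the relays and the ports. Take an arc of transit time zero from each node to each of its transmitting ports, and an arc of transit time $\tau_o$ from each $o\in O$ to its owner. All capacities are one. The function

$$f(X)=\operatorname{rank}H[X\cap O,\ I\setminus X]\tag{6.1}$$

is submodular. The integer points of $B$ are the vectors $\chi_{O'}-\chi_{I'}$ for which $H[O',I']$ is square and nonsingular, or empty [11, 23].

This model supplies the example promised in Section 1. Let

$$H=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\qquad b^*=\chi_O-\chi_I\in B.$$

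Suppose $b^*$ were a sum of pieces $\lambda(\chi_o-\chi_i)$, with $\lambda>0$, such that every subsum lies in $B$. For each piece, both the entry $(o,i)$ and its complementary minor would be nonzero. The first and third columns could then use only the second row, which carries only one unit. So no such decomposition exists.

**Theorem 6.1.** The largest number of messages that can be distinguished in $T$ rounds is exactly $|\mathbf F|^{g(T\chi_t)}$. It is attained by a scheme in which relays only forward symbols, and an explicit schedule for it is found in strongly polynomial time.

Proof: Take the integral flow of Theorem 4.1. Unused transmitting ports send zero, and unused receiving ports are ignored. Each relay passes the symbols on its used entering arcs bijectively to its used leaving arcs. The source sends a fresh symbol at each use of a port. In every round the used ports form a nonsingular submatrix of $H$. By induction, the symbols delivered or in transit are an invertible linear image of those sent. Hence $g(T\chi_t)$ symbols are recovered.

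Conversely, consider any scheme, and let $p=p_{T\chi_t}$. For a given message, record the symbols on the pairs $(a,\theta)$ in (b) of Lemma 3.1. For each $\theta$, record also the contribution of the transmitting ports outside $U_\theta(p)$ to the receiving ports in $U_\theta(p)$. This contribution lies in a fixed space of dimension $f(U_\theta(p))$. Thus at most $|\mathbf F|^{D(p)}$ records are possible.

The record determines every symbol arriving at a vertex $v$ at a time $\theta<p(v)$. This follows by induction on $\theta$, treating within each round first the nodes, then the transmitting ports, and then the receiving ports. The message itself is never needed, because $p(s)=0$. Since $p(t)=T$, the record determines everything that the sink sees. As $D(p)=g(T\chi_t)$, the bound follows. □
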